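\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\N}{\mathcal{N}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\numberwithin{equation}{section}

\begin{document}
\title{Shapley meets Brouwer: the limits of fast and reproducible\\ explanations of unfairness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Explaining unfairness with the Shapley value requires retraining a classifier on every subset of its $N$ features, while fast Efficient-Symmetric-Linear (ESL) values can blame irrelevant features. This paper determines what any faster audit can achieve. For every audit with $2^{o(N)}$ retrainings, there is an unfair population, containing a pure-noise feature, on which each report that tells two features apart has probability at most $(2+o(1))/N$ over the column order and the seed. A polynomial audit attains $(1-o(1))/N$. Consequently, if an irrelevant feature may be blamed with a fixed probability $\alpha$, the best reproducibility is exactly $\alpha$, which is also reached by ignoring the data. For any $\gamma>0$, this persists up to $2^{(1/2-\gamma)N}$ retrainings, and up to $2^{(1-\gamma)N}$ if they are run in $o(N/\log N)$ rounds. Voting does not remove the obstacle. A public random seed does, and $\log_2N+O(1)$ bits are necessary and sufficient.
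\end{abstract}

\section{Introduction}

When an automated decision is found to be unfair, a regulator will ask which features are responsible. The answer should be affordable, it should spare features that play no role, and a second auditor should be able to obtain it again. We study how far these three requirements can be reconciled.

\textit{Explanations of unfairness} were developed by Begley et al.\ (2020) and, in two stages, by Amri-Jouidel, Kemel and Mussard (2026), hereafter AKM. AKM express the gap between two groups as a difference of group-Shapley values, allocate it over features, and flag the features whose share is significant. Since the Shapley value takes $2^N-1$ retrainings, they propose the Equal Surplus value for speed, and a majority vote among five ESL values for robustness. Both proposals can flag pure noise (Section~\ref{application}). One may hope that another formula, another vote, or an adaptive choice of retrainings would do better.

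\textit{Computational limits} have been established for prescribed values. Uribarri and Matakos (2026) bound the cost of computing the Shapley value exactly and deterministically, and Fried (2026) does so for anonymous values with full support. An auditor who only wants a list of features need not compute any such value. For example, the linear-time rule of Hiraki et al.\ (2026) spares irrelevant features, although it is defined only when some feature has an effect at the empty or the full coalition.

\textit{Reproducibility} has mostly been examined under statistical noise. Attributions can vary across training runs (Caraker et al., 2026). In learning theory, the probability of the most likely output is called global stability (Bun et al., 2020), and it has been bounded by topological arguments (Chase et al., 2023, 2024; Dixon et al., 2023). These arguments use the fact that the output distribution of a sample-based learner is continuous in the population. No such continuity is given here: our auditor receives exact population values and may process them discontinuously.

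The present paper shows that a limited number of retrainings is nevertheless enough to destroy reproducibility. On some unfair population with a pure-noise feature, a fast audit can reproduce a report with probability much larger than $1/N$ only if that report treats all features alike. The order $1/N$ is optimal. This yields the exact frontier between false accusations and reproducibility at every fixed level. For audits with few rounds, which include all ESL values and all votes among them, the frontier does not move until the cost is $2^{N-o(N)}$, essentially that of the Shapley value.

The proof has two steps. We first build a continuous family of random monotone games and, following the topological approach above, locate a member on which the audit is undecided on average. We then show that the audit is undecided on one fixed game. The second step rests on an inequality for adaptive procedures whose loss depends on the number of rounds, and not on the number of values read (Lemma~\ref{rounds}).

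Section~\ref{prelims} introduces the setting and Section~\ref{main} states the frontier. Section~\ref{additional} treats committees, public seeds and approximate agreement. Section~\ref{application} returns to the five ESL values, and Section~\ref{conclusion} concludes. Proofs are in the appendices.

\section{Explainability and reproducibility: the setting}\label{prelims}

\subsection{The unfairness game}

Let $Y\in\{0,1\}$ be the outcome, $A\in\{1,2\}$ the group, and $\N=\{1,\dots,N\}$ the set of features. For $S\subseteq\N$, the retrained classifier is $\hat Y_S=\mathbf 1\{\p[Y=1\mid X_S,A]\ge1/2\}$. As in the application of AKM, we use true positive rates with baseline $1/2$. The difference between the two group-Shapley values is then
\[
u(S)=2\big(\p[\hat Y_S=1\mid Y=1,A=1]-\p[\hat Y_S=1\mid Y=1,A=2]\big),
\]
with the convention $u(\emptyset)=0$. Up to a positive factor, the second stage of AKM assigns to feature $i$ the ESL value
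\begin{equation}\label{esl}
\varphi_i(u)=\sum_{S\subseteq\N\setminus\{i\}}\frac{s!\,(N-s-1)!}{N!}\big(b_{s+1}u(S\cup\{i\})-b_su(S)\big),
\end{equation}
where $s=|S|$, $b_0=0$ and $b_N=1$.

A game is \textit{unfair} if $u(\N)\ne0$. Feature $i$ is \textit{irrelevant} if $u(S\cup\{i\})=u(S)$ for all $S$. A game is \textit{simple} if it is monotone, takes values in $\{0,1\}$, and has $u(\N)=1$. Our impossibility results use only simple games, and each of these comes from a population.

\begin{proposition}[Realization]\label{realize}
Every simple game $u$ is the unfairness game of a finitely supported population in which each irrelevant feature is a fair bit, independent of all other variables. Moreover, $\hat Y_S=u(S)Z$ for a binary variable $Z$, and the law of $(A,Y,Z)$ does not depend on $u$.
\end{proposition}
\begin{proof} See Appendix~\ref{A-constructions}. \end{proof}

\subsection{Audits}

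\begin{definition}[Audit]
An audit with budget $(q,R)$, where $q,R\ge1$, shuffles the features uniformly at random and then runs an arbitrary, possibly randomized, algorithm. The algorithm obtains at most $q$ exact values $u(S)$, called retrainings, in at most $R$ rounds. The coalitions of a round may depend on all earlier answers. The audit returns a \emph{report}, which gives each original feature a label from a countable set. A report is \emph{informative} if its labels are not all equal.
\end{definition}

Labels may be ranks, rounded contributions, or statements such as ``penalizes women''. When they are ``flagged'' and ``cleared'', we identify the report with the set of flagged features and call it a \textit{verdict}.

The shuffle has no effect on a symmetric rule such as an ESL value. For any other procedure, it records what happens under the $N!$ equally legitimate column orders. Tests based on groups, outcomes and predictions in an evaluation sample are covered too: on the populations of Proposition~\ref{realize}, an audit can simulate that sample from its answers.

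\begin{definition}[Level and reproducibility]
An audit that returns verdicts has \emph{level} $\alpha$ if, on every game, each irrelevant feature is flagged with probability at most $\alpha$. Its \emph{reproducibility} is
\[
\rho=\inf_{u\ \mathrm{unfair}}\ \max_{B\ne\emptyset}\ \p[\text{the verdict on $u$ is }B].
\]
We write $\rho^*(\alpha)$ for the supremum of $\rho$ over level-$\alpha$ audits with the given budget.
\end{definition}

Flagging the features with nonzero Shapley value gives level $0$ and $\rho=1$, with $2^N-1$ retrainings in one round. At the other extreme, the \textit{blind audit} ignores $u$: it flags every feature with probability $\alpha$, and none otherwise. It has level $\alpha$ and $\rho=\alpha$.

\section{The reproducibility of fast audits}\label{main}

For an integer $d$ with $2\le d<N/2$, put
\begin{equation}\label{epsilon}
M=\binom{N-d}{\lfloor N/2\rfloor},\qquad
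\eps=\min\left\{q\sqrt{\frac NM},\ \big(9R\sqrt N\big)^R\sqrt{\frac qM}\right\}.
\end{equation}
Theorems~\ref{thm-main}, \ref{committee} and \ref{coins} hold for every such $d$. When $d$ is fixed, $M$ has order $2^N/\sqrt N$.

\subsection{Impossibility}

\begin{theorem}[Informative reports are not reproducible]\label{thm-main}
For every audit with budget $(q,R)$, there is a simple game with an irrelevant feature on which every informative report has probability at most $1/d+\eps$.
\end{theorem}
\begin{proof} See Appendix~\ref{A-theorems}. \end{proof}

The theorem assumes neither accuracy nor any axiom on the audit. For verdicts, the only nonempty report that escapes it is ``all features'', and this report accuses the irrelevant feature. Together with the blind audit, we obtain
\begin{equation}\label{sandwich}
\alpha\le\rho^*(\alpha)\le\max\{\alpha,\ 1/d+\eps\}.
\end{equation}
On the same game, two independent runs return the same nonempty verdict with probability at most $\alpha^2+1/d+\eps$. The blind audit achieves $\alpha^2$.

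\subsection{A matching audit}

The order $1/N$ can be reached without any false accusation. The construction combines permutation sampling (Castro et al., 2009) with the random thresholds used for replicable statistics (Impagliazzo et al., 2022; Dixon et al., 2023).

\begin{proposition}[Threshold audits]\label{threshold}
Let $L\ge N$ be an integer and $0<\eta<1$. There are $L$ audits of level $0$, each using $\lceil\log_2N\rceil$ rounds and $O(L^2N^2\log N\log(N/\eta))$ retrainings, with the following property. On every unfair game, all but at most $N-1$ of them have a nonempty verdict of probability at least $1-\eta$.
\end{proposition}
\begin{proof} See Appendix~\ref{A-constructions}. \end{proof}

\begin{corollary}[The frontier]\label{frontier}
Fix $\gamma>0$, and let $N\to\infty$ with budgets that satisfy
\begin{equation}\tag{FAST}\label{fast}
q\le2^{(1/2-\gamma)N},\qquad\text{or}\qquad q\le2^{(1-\gamma)N}\ \text{ and }\ R=o(N/\log N).
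\end{equation}
There is a constant $c=c(\gamma)$ such that, for all large $N$:
\begin{enumerate}
\item[\emph{(i)}] if $\alpha\ge c/N$, then $\rho^*(\alpha)=\alpha$;
\item[\emph{(ii)}] if $\alpha<c/N$, then $\rho^*(\alpha)\le c/N$.
\end{enumerate}
When $q=2^{o(N)}$, the constant $c$ can be replaced by $2+o(1)$. Conversely, a level-$0$ audit with $O(N^4\log^2N)$ retrainings and $\lceil\log_2N\rceil$ rounds has $\rho\ge(1-1/N)/N$.
\end{corollary}
\begin{proof} See Appendix~\ref{A-constructions}. \end{proof}

The second exponent in \eqref{fast} is optimal, since $\rho^*(0)=1$ when $q=2^N-1$.

\section{Additional results: committees, public seeds and approximate agreement}\label{additional}

\subsection{Committees}

A vote among fast audits is again an audit, so Theorem~\ref{thm-main} applies to it. More is true: one population defeats all members of a committee at once.

\begin{theorem}[Committees]\label{committee}
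Consider $m$ audits with budget $(q,R)$ and integers $\ell_1,\dots,\ell_m\ge2$ with $\sum_j(\ell_j-1)\le d-1$. There is a simple game with an irrelevant feature on which, for every $j$, each informative report of audit $j$ has probability at most $1/\ell_j+\eps$.
\end{theorem}
\begin{proof} See Appendix~\ref{A-theorems}. \end{proof}

\subsection{Public seeds}

Suppose that, once the population is fixed, the regulator draws one audit uniformly from a menu of $L$ audits and announces it. Call an audit \textit{decisive} on $u$ if some nonempty verdict has probability at least $2/3$.

\begin{corollary}[Size of the menu]\label{menu}
Let $0<\delta<1$. Consider menus in which, on every unfair game, a fraction at least $1-\delta$ of the audits is decisive. If each audit has level $1/2$ and uses at most $q=2^{o(N)}$ retrainings, then $L\ge(1/2-o(1))N/\delta$. Conversely, there is such a menu of $\lceil N/\delta\rceil$ level-$0$ audits, with cost polynomial in $N/\delta$.
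\end{corollary}
\begin{proof} See Appendix~\ref{A-constructions}. \end{proof}

The regulator therefore needs to publish $\log_2(N/\delta)+O(1)$ random bits, and no more.

\subsection{Approximate agreement}

Two verdicts might differ in only a few features. The next result shows that, for any audit that always flags some feature reliably, large differences also occur.

\begin{theorem}[Coin flips]\label{coins}
For every audit with budget $(q,R)$ and level $\alpha<1/2$, there is a simple game on which one of the following holds:
\begin{enumerate}
\item[\emph{(i)}] no feature is flagged with probability above $1/2+\eps$;
\item[\emph{(ii)}] at least $d-1$ features are each flagged with probability within $\eps$ of $1/2$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{A-theorems}. \end{proof}

For $q=2^{o(N)}$ we can take $d=N/2-o(N)$ and $\eps=o(1)$. In case (ii), two independent runs then disagree on at least $(1/4-o(1))N$ features on average.

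\section{Application to the ESL values}\label{application}

\subsection{The five values and their vote}

Let $N\ge4$ and $u(S)=\mathbf 1\{|S\cap\{1,2,3\}|\ge2\}$. In the population of Proposition~\ref{realize}, features $4,\dots,N$ are pure noise. Table~\ref{five} gives their contributions.

\begin{table}[h]\centering
\begin{tabular}{ccccc}\toprule
Shapley & Equal Surplus & Consensus & Least Square Prenucleolus & Solidarity\\\midrule
$0$ & $1/N$ & $1/(2N)$ & $-1/(2N)$ & $\ge1/(2N)$\\\bottomrule
\end{tabular}
\caption{Contribution of each noise feature to unfairness}\label{five}
\end{table}

Equal Surplus splits $u(\N)$ evenly because singletons are worth $0$, and Consensus averages it with Shapley. The Least Square Prenucleolus is the Banzhaf value plus the constant that restores efficiency (Ruiz et al., 1996), and the three relevant features have Banzhaf value $1/2$. For Solidarity, $b_s=1/(s+1)$ when $0<s<N$, so \eqref{esl} gives a noise feature $N\varphi_i\ge(b_N-b_{N-1})-(b_1-b_{N-1})=1/2$.

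With exact values, both Equal Surplus and the three-out-of-five vote thus flag every noise feature. This does not contradict the theorems of AKM, whose null hypothesis is a zero contribution. It places these two rules at the point $\alpha=\rho=1$. By Corollary~\ref{frontier}, any fast repair that lowers $\alpha$ to a smaller fixed level lowers $\rho$ at least as much.

\subsection{Numbers of retrainings}

Table~\ref{numbers} lists budgets for which $1/d+\eps<0.05$. By \eqref{sandwich}, no audit of level $5\%$ within these budgets is more reproducible than the blind audit.

\begin{table}[h]\centering
\begin{tabular}{ccccc}\toprule
$N$ & $d$ & $M$ exceeds & $q$ (any number of rounds) & $q$ (one round)\\\midrule
100 & 24 & $10^{20}$ & $8\times10^{6}$ & $8\times10^{11}$\\
200 & 21 & $10^{52}$ & $10^{22}$ & $3\times10^{42}$\\\bottomrule
\end{tabular}
\caption{Budgets for which $\rho^*(0.05)=0.05$}\label{numbers}
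\end{table}

\section{Conclusion}\label{conclusion}

We have found the exact trade-off between false accusations and reproducibility for fast explanations of unfairness at any fixed level. It cannot be improved by changing the value or by voting, whereas a short public seed circumvents it.

These are worst-case results for audits that access the features through retraining. The populations are artificial, and their features may take very many values. Two gaps remain open: a factor of $2$ at levels below about $2/N$, and the range between $2^{N/2}$ and $2^N$ retrainings when the number of rounds is unrestricted.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Amri-Jouidel, F., E. Kemel and S. Mussard (2026). Shapley meets Rawls: an integrated framework for measuring and explaining unfairness. arXiv:2603.26476.

Beck, C., R. Impagliazzo and S. Lovett (2012). Large deviation bounds for decision trees and sampling lower bounds for AC0-circuits. \textit{FOCS}.

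Begley, T., T. Schwedes, C. Frye and I. Feige (2020). Explainability for fair machine learning. arXiv:2010.07389.

Benaloh, J. and J. Leichter (1988). Generalized secret sharing and monotone functions. \textit{CRYPTO}.

Benjamini, I., O. Schramm and D. Wilson (2005). Balanced Boolean functions that can be evaluated so that every input bit is unlikely to be read. \textit{STOC}.

Bun, M., R. Livni and S. Moran (2020). An equivalence between private classification and online prediction. \textit{FOCS}.

Caraker, D., B. Arnold and D. Rhoads (2026). The attribution impossibility. arXiv:2605.21492.

Castro, J., D. G\'omez and J. Tejada (2009). Polynomial calculation of the Shapley value based on sampling. \textit{Computers \& Operations Research} 36.

Chase, Z., B. Chornomaz, S. Moran and A. Yehudayoff (2024). Local Borsuk--Ulam, stability, and replicability. \textit{STOC}.

Chase, Z., S. Moran and A. Yehudayoff (2023). Stability and replicability in learning. \textit{FOCS}.

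Dixon, P., A. Pavan, J. Vander Woude and N. V. Vinodchandran (2023). List and certificate complexities in replicable learning. \textit{NeurIPS}.

Fried, M. (2026). What multichoice values cannot see. arXiv:2608.01527.

Gavinsky, D., S. Lovett, M. Saks and S. Srinivasan (2015). A tail bound for read-$k$ families of functions. \textit{Random Structures \& Algorithms} 47.

Hiraki, K., S. Ishihara, T. Kongo and J. Shino (2026). ESENSC: a polynomial-time axiomatic alternative to SHAP. arXiv:2603.00496.

Impagliazzo, R., R. Lei, T. Pitassi and J. Sorrell (2022). Reproducibility in learning. \textit{STOC}.

Knaster, B., C. Kuratowski and S. Mazurkiewicz (1929). Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \textit{Fundamenta Mathematicae} 14.

Owen, G. (1972). Multilinear extensions of games. \textit{Management Science} 18.

Ruiz, L., F. Valenciano and J. Zarzuelo (1996). The least square prenucleolus and the least square nucleolus. \textit{International Journal of Game Theory} 25.

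Uribarri, G. and A. Matakos (2026). The price of exact Shapley values. arXiv:2612.00325.\par}

\appendix
\section{Appendix A: Hard games and matching audits}

\subsection{A family of random simple games}

Let $D=\{1,\dots,d\}$ and $K=\N\setminus D$, so that $|K|>d$. Let $\Delta$ be the simplex of probability vectors on $D$. For $\lambda\in\Delta$, define
\[
w_i=1\quad(i\in K),\qquad w_i=1-\frac{\lambda_i}{\max_j\lambda_j}\quad(i\in D),\qquad K_\lambda=K\cup\{i\in D:\lambda_i=0\}.
\]
Take independent variables $U_T$, $T\subseteq\N$, uniform on $(-1/2,1/2)$. Their multilinear extension (Owen, 1972) is
\[
F(x)=\sum_{T\subseteq\N}U_T\prod_{i\in T}x_i\prod_{i\notin T}(1-x_i),\qquad x\in[0,1]^N.
\]
It is a convex combination of the $U_T$, so $|F|<1/2$. Write $w(S)=\sum_{i\in S}w_i$, and let $w^S$ be the vector equal to $w$ on $S$ and to $0$ elsewhere. Our random game is
\begin{equation}\label{family}
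u_\lambda(S)=\mathbf 1\big\{w(S)+F(w^S)>w(\N)/2\big\}.
\end{equation}
For $C\subseteq K$, the \textit{slice} $\xi_C$ is the list of values $u_\lambda(S)$ with $S\cap K=C$. It is \textit{central} if $|C|\le N/2$ and $|K\setminus C|\le N/2$.

\begin{lemma}\label{properties}
The games \eqref{family} have the following properties.
\begin{enumerate}
\item[\emph{(i)}] Every realization is simple, and each $i\in D$ that maximizes $\lambda_i$ is irrelevant.
\item[\emph{(ii)}] The law of $u_\lambda$ is continuous in $\lambda$.
\item[\emph{(iii)}] This law is invariant under permutations of $K_\lambda$.
\item[\emph{(iv)}] The slices are independent, and those that are not central are deterministic.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A partial derivative of $F$ is a difference of two values of $F$, so it exceeds $-1$. Hence $\sum_ix_i+F(x)$ is increasing in each coordinate, and $u_\lambda$ is monotone. Since $w(\N)\ge1$, we have $u_\lambda(\emptyset)=0$ and $u_\lambda(\N)=1$. If $\lambda_i$ is maximal, then $w_i=0$ and $w^{S\cup\{i\}}=w^S$.

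(ii) Each $F(w^S)$ has an atomless law. For fixed $\lambda$, there is thus almost surely no tie in \eqref{family}. As $w$ is continuous in $\lambda$, it follows that $\p[u_{\lambda'}\ne u_\lambda]\to0$ when $\lambda'\to\lambda$.

(iii) Such a permutation preserves $w$ and permutes the variables $U_T$.

(iv) Since $w_i=1$ on $K$, the slice $\xi_C$ involves only the $U_T$ with $T\cap K=C$. This gives independence. If $S\cap K=C$ and $|C|>N/2$, then $w(S)-w(\N\setminus S)\ge2|C|-N\ge1$, so $u_\lambda(S)=1$. In the same way, $|K\setminus C|>N/2$ forces $u_\lambda(S)=0$.
\end{proof}

For an audit and a set $\mathcal R$ of reports, let $P_u(\mathcal R)$ be the probability that the report on $u$ lies in $\mathcal R$. Put $\bar P_\lambda(\mathcal R)=\E\,P_{u_\lambda}(\mathcal R)$, which is continuous in $\lambda$ by (ii).

Because the audit shuffles, relabeling a game simply relabels the joint law of the retrained coalitions and the report. By (iii), this joint law on the random game $u_\lambda$ is invariant under permutations of $K_\lambda$. We use two consequences.

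First, a report $r$ that is not constant on $K_\lambda$ has at least $|K_\lambda|$ distinct images under these permutations, because one of its label classes in $K_\lambda$ is a nonempty proper subset. Therefore
\begin{equation}\label{orbit}
\bar P_\lambda(r)\le1/|K_\lambda|<1/d\qquad\text{if $r$ is not constant on $K_\lambda$.}
\end{equation}
Second, say that the audit \textit{reads} $\xi_C$ if it retrains some $S$ with $S\cap K=C$. The probability of this event depends only on $|C|$, and at most $q$ slices are read. For a central slice, $\binom{N-d}{|C|}\ge M$ by symmetry and unimodality of binomial coefficients. Averaging over the game and the seed, we get
\begin{equation}\label{read}
\p[\xi_C\text{ is read}]\le q/M\qquad\text{for every central slice.}
\end{equation}
Appendix~\ref{AppB} uses \eqref{read} to pass from the random game to a fixed one.

\begin{proposition}[Transfer]\label{transfer}
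Fix $\lambda$ and at most $2N$ pairs, each consisting of an audit with budget $(q,R)$ and a set $\mathcal R$ of its reports. Some realization $u$ of $u_\lambda$ satisfies $|P_u(\mathcal R)-\bar P_\lambda(\mathcal R)|\le\eps$ for all these pairs.
\end{proposition}

\subsection{Proofs of the impossibility results}\label{A-theorems}

We use the lemma of Knaster, Kuratowski and Mazurkiewicz (1929) in the following form.

\medskip\noindent\textbf{KKM lemma.} \textit{Let $V_1,\dots,V_d$ cover $\Delta$, with $V_i\subseteq\{\lambda:\lambda_i>0\}$. If the sets are all closed, or all relatively open, then they have a common point.}

\medskip\noindent The open case follows from the closed one by shrinking the cover.

\subsubsection*{Proof of Theorems \ref{thm-main} and \ref{committee}}

Theorem~\ref{thm-main} is the case $m=1$, $\ell_1=d$ of Theorem~\ref{committee}, which we now prove. For each audit $j$ and informative report $r$, consider the open set
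\[
O_{j,r}=\{\lambda\in\Delta:\bar P^j_\lambda(r)>1/\ell_j\}.
\]
Since $\ell_j\le d$, \eqref{orbit} shows that $r$ is constant on $K_\lambda$ for every $\lambda\in O_{j,r}$. If $O_{j,r}$ is nonempty, $r$ is therefore constant on $K$. Being informative, it gives a different label to some feature in $D$. Let $i(r)$ be the first such feature. On $O_{j,r}$ we have $i(r)\notin K_\lambda$, that is, $\lambda_{i(r)}>0$.

Suppose that the sets $O_{j,r}$ cover $\Delta$, and let $V_i$ be the union of the nonempty ones with $i(r)=i$. By the KKM lemma, some $\lambda$ lies in every $V_i$, hence in $O_{j,r}$ for $d$ distinct pairs $(j,r)$. But audit $j$ has at most $\ell_j-1$ reports of probability above $1/\ell_j$, and $\sum_j(\ell_j-1)<d$. This is a contradiction. So there is a $\lambda$ with $\bar P^j_\lambda(r)\le1/\ell_j$ for all $j$ and all informative $r$.

For each $j$, enumerate the informative reports and place them in consecutive bins, opening a new bin whenever the current one would exceed $\bar P^j_\lambda$-mass $1/\ell_j$. Two consecutive bins have total mass above $1/\ell_j$, so there are at most $2\ell_j-1\le3(\ell_j-1)$ bins. The total over all $j$ is less than $2N$. Proposition~\ref{transfer} gives a realization on which each bin of audit $j$, and thus each of its informative reports, has probability at most $1/\ell_j+\eps$. By Lemma~\ref{properties}(i), this game is simple and has an irrelevant feature. \qed

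\subsubsection*{Proof of Theorem \ref{coins}}

Let $f_i(\lambda)$ be the $\bar P_\lambda$-probability that $i$ is flagged. It is continuous, and it takes a common value $f_K(\lambda)$ for all $i\in K_\lambda$. By Proposition~\ref{transfer}, it suffices to find a $\lambda$ at which either all $f_i\le1/2$, or $d-1$ of them equal $1/2$.

If $f_K(\lambda)=1/2$ for some $\lambda$, we are done because $|K|>d$. We may thus assume that $f_K$ never equals $1/2$ and that, at every $\lambda$, some $f_i$ exceeds $1/2$. At every $\lambda$, the irrelevant feature of Lemma~\ref{properties}(i) has $f_i\le\alpha<1/2$. Hence at least one of the functions
\[
h_i=(f_K-1/2)(1/2-f_i),\qquad i\in D,
\]
is positive at each point. The closed sets $V_i=\{h_i\ge0,\ h_j\le0\text{ for all }j<i\}$ therefore cover $\Delta$. If $\lambda_i=0$, then $h_i=-(f_K-1/2)^2<0$, so $V_i\subseteq\{\lambda_i>0\}$. The KKM lemma gives a common point. At that point $h_j=0$, and so $f_j=1/2$, for every $j<d$. \qed

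\subsection{Proofs of the constructions and corollaries}\label{A-constructions}

\subsubsection*{Proof of Proposition \ref{realize}}

Let $A$ be uniform, and let $Y$ be independent of $A$ with $\p[Y=1]=1/3$. Set $Z=0$ when $Y=0$. When $Y=1$, let $Z=1$ with probability $3/4$ in group $1$ and $1/4$ in group $2$.

We share $Z$ among the features as in Benaloh and Leichter (1988). For each minimal coalition $T$ with $u(T)=1$, draw $|T|$ bits, uniform subject to summing to $Z$ modulo $2$, and give one to each member of $T$. Given $Z$, these draws are independent of each other and of $(A,Y)$. Feature $X_i$ consists of its shares and one independent fair bit. An irrelevant feature lies in no minimal coalition and receives no share.

If $u(S)=0$, then $S$ misses a share of every draw, so $X_S$ is independent of $(A,Y)$. The posterior is $1/3$ and $\hat Y_S=0$. If $u(S)=1$, then $X_S$ determines $Z$ and is independent of $(A,Y)$ given $Z$. The posterior is $1$ when $Z=1$ and below $1/3$ when $Z=0$, so $\hat Y_S=Z$. The normalized gap is $2(3/4-1/4)u(S)=u(S)$. The same argument applies if the classifier does not observe $A$. \qed

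\subsubsection*{Proof of Proposition \ref{threshold}}

Each audit retrains $\N$ in its first round and returns $\emptyset$ if $u(\N)=0$. Suppose that $u(\N)\ne0$. Given a uniformly random order of the features, binary search finds two consecutive prefixes such that $u$ vanishes on the shorter and not on the longer. This takes $\lceil\log_2N\rceil$ rounds. The feature that separates them, called the pivot, is relevant. Let $p_i$ be the probability that $i$ is the pivot.

Run $n=\lceil2L^2N^2\ln(2N/\eta)\rceil$ independent searches in parallel, and let $\hat p_i$ be the observed frequencies. For $j=1,\dots,L$, audit $j$ returns
\[
\{i:\hat p_i>t_j\},\qquad t_j=\frac{j-1/2}{LN}.
\]
The initial shuffle does not change the law of this verdict. Only pivots are flagged, so the level is $0$.

By Hoeffding's inequality, with probability at least $1-\eta$ we have $|\hat p_i-p_i|<1/(2LN)$ for all $i$. On this event audit $j$ returns $\{i:p_i>t_j\}$, provided no $p_i$ lies in the open interval $\big((j-1)/(LN),\,j/(LN)\big)$. These intervals are disjoint subsets of $(0,1/N)$. Since $\max_ip_i\ge1/N$, the displayed set is nonempty and at most $N-1$ intervals contain some $p_i$. \qed

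\subsubsection*{Proof of Corollary \ref{frontier}}

Take $d=\lfloor aN\rfloor$ with $0<a<1/2$. With $H_2$ the binary entropy, Stirling's formula gives
\[
N^{-1}\log_2M\longrightarrow(1-a)\,H_2\!\left(\frac1{2-2a}\right).
\]
This limit tends to $1$ as $a\to0$. Fix $a=a(\gamma)$ such that $M\ge2^{(1-\gamma/2)N}$ for large $N$. In the first case of \eqref{fast}, the first term of \eqref{epsilon} is exponentially small. In the second case, $(9R\sqrt N)^R=2^{o(N)}$ and the second term is exponentially small. Thus $1/d+\eps\le c/N$ with $c=2/a$, and \eqref{sandwich} gives (i) and (ii).

If $q=2^{o(N)}$, put $k=\lceil2\log_2(qN^3)\rceil=o(N)$ and $d=\lceil N/2\rceil-k$. For large $N$, we have $M=\binom{\lfloor N/2\rfloor+k}{k}\ge2^k$. Hence
\begin{equation}\label{subexp}
d=N/2-o(N)\qquad\text{and}\qquad\eps\le N^{-2},
\end{equation}
which gives the constant $2+o(1)$. For the converse, apply Proposition~\ref{threshold} with $L=N$ and $\eta=1/N$, and run one of its audits chosen uniformly at random. \qed

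\subsubsection*{Proof of Corollary \ref{menu}}

Choose $d$ as in \eqref{subexp}. Apply Theorem~\ref{committee} to $m=\min\{L,d-1\}$ audits of the menu, with all $\ell_j=2$. On the resulting game, their informative verdicts have probability at most $1/2+\eps<2/3$. The verdict $\N$ has probability at most $1/2$ by the level condition. None of these audits is decisive, so $m\le\delta L<L$. It follows that $m=d-1$ and $L\ge(d-1)/\delta$. The converse is Proposition~\ref{threshold} with $L=\lceil N/\delta\rceil$ and $\eta=1/3$. \qed

\section{Appendix B: From a random game to a fixed game}\label{AppB}

We prove Proposition~\ref{transfer} separately for the two terms of \eqref{epsilon}. Let $\xi$ be the vector of central slices. By Lemma~\ref{properties}(iv), it determines $u_\lambda$, and its law $\mu=\bigotimes_C\mu_C$ is a finitely supported product. The seed $\omega$ of an audit includes its shuffle and is independent of $\xi$.

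\subsection{Any number of rounds}

This part adapts the collision argument of Benjamini et al.\ (2005). Fix one pair. Take independent runs $(\omega,\xi)$ and $(\omega',\xi')$, which read sets $Q$ and $Q'$ of central slices. By \eqref{read},
\[
\p[Q\cap Q'\ne\emptyset]\le\sum_C\p[C\in Q]^2\le q^2/M.
\]
Let $\xi''$ equal $\xi$ on $Q$ and $\xi'$ elsewhere. Given $\omega$, the event $\{Q=Q_0\}$ depends only on the coordinates of $\xi$ in $Q_0$. Hence $\xi''$ has law $\mu$ and is independent of $(\omega,\omega')$. The run $(\omega,\xi'')$ coincides with $(\omega,\xi)$. The run $(\omega',\xi'')$ coincides with $(\omega',\xi')$ unless $Q\cap Q'\ne\emptyset$.

Consider the event that two reports are both in $\mathcal R$ or both outside it. Its probability for two runs on a common game exceeds its probability for two runs on independent games by exactly $2\operatorname{Var}P_{u_\lambda}(\mathcal R)$. The coupling bounds this difference by $q^2/M$. Summing over at most $2N$ pairs, the expected sum of squared deviations is at most $Nq^2/M$. Some realization therefore has all deviations at most $q\sqrt{N/M}$.

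\subsection{An inequality for procedures with few rounds}

For one round, bounds of the following type come from the entropy method for read-$k$ families (Gavinsky et al., 2015). Beck et al.\ (2012) treat adaptive procedures, with bounds that depend on the number of coordinates read. Here that number may be exponential, so we need a bound in terms of rounds.

\begin{lemma}\label{rounds}
Let $\xi$ have a finitely supported product law $\mu$. Let a procedure with an independent seed $\omega$ read coordinates of $\xi$ in $R$ rounds. Let $E$ be a set with $\mu(E)\ge e^{-s}$. Suppose that, for every fixed $\xi\in E$, each coordinate is read with probability at most $\tau$. Then every event $\mathcal A$ determined by the seed and the values read satisfies
\[
\sqrt{\p[\mathcal A\mid\xi\in E]}\le\sqrt{\p[\mathcal A]}+3R\sqrt{\tau s}.
\]
\end{lemma}

\begin{proof}
Let $H(P,P')=\|\sqrt P-\sqrt{P'}\|_2$ be the Hellinger distance. It is a metric, it does not increase under measurable maps, and $H(P,P')^2\le\KL(P\|P')$. For $0\le g\le b$, the triangle inequality in $L^2$ gives
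\begin{equation}\label{hell}
\big|\sqrt{\E_Pg}-\sqrt{\E_{P'}g}\big|\le\sqrt b\,H(P,P').
\end{equation}

\textit{Step 1: hybrid laws.} Order the coordinates and put $\nu=\mu(\cdot\mid E)$. Let $\nu_C(\cdot\mid\xi_{<C})$ be the law of coordinate $C$ under $\nu$ given the earlier ones. On prefixes of $\nu$-probability zero, set it equal to $\mu_C$. Define
\[
\kappa_C(\xi)=\KL\big(\nu_C(\cdot\mid\xi_{<C})\,\|\,\mu_C\big)\ge0 .
\]
By the chain rule, $\E_\nu\sum_C\kappa_C=\KL(\nu\|\mu)\le s$.

Let $Q_t=Q_t(\omega,\xi)$ be the set of coordinates first read in round $t$, and $Q_{\le t}=Q_1\cup\dots\cup Q_t$. For $0\le t\le R$, define a law $\Lambda_t$ of $(\omega,\xi)$ as follows. Draw $\omega$ and run the first $t$ rounds, drawing each newly read coordinate from $\mu_C$. Then fill in the remaining coordinates in increasing order, using the kernels $\nu_C$. Thus
\begin{equation}\label{hybrid}
\Lambda_t(\xi\mid\omega)=\prod_{C\in Q_{\le t}}\mu_C(\xi_C)\prod_{C\notin Q_{\le t}}\nu_C(\xi_C\mid\xi_{<C}).
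\end{equation}
In particular, $\Lambda_0(\mathcal A)=\p[\mathcal A\mid\xi\in E]$ and $\Lambda_R(\mathcal A)=\p[\mathcal A]$.

Put $W=\sum_{C\in Q_{\le R}}\kappa_C$ and $\mathcal G=\{W\le R^{-2}\}$. Under $\Lambda_0$, the seed is independent of $\xi$ and $\xi\in E$. The hypothesis and Markov's inequality give
\begin{equation}\label{W}
\E_{\Lambda_0}W\le\tau s,\qquad\Lambda_0(\mathcal G^c)\le R^2\tau s.
\end{equation}
A star will denote the image of a law under the map that fixes $\mathcal G$ pointwise and collapses $\mathcal G^c$ to one point. Note that $g=\min\{W,R^{-2}\}$ is a function on the collapsed space.

\textit{Step 2: one round.} For $t<R$, let $\tilde\Lambda_t$ be sampled like $\Lambda_t$, with one change in the filling phase. A coordinate $C\in Q_{t+1}$ is drawn from $\mu_C$ instead of $\nu_C$ whenever
\[
\sum_{C'\in Q_{t+1},\ C'\le C}\kappa_{C'}\le R^{-2}.
\]
This rule is well defined: $Q_{t+1}$ is known before the filling phase, and the sum depends only on coordinates before $C$. The sum of $\kappa_C$ over the coordinates where the rule applies is at most $g$. The chain rule therefore gives $\KL(\Lambda_t\|\tilde\Lambda_t)\le\E_{\Lambda_t}g$.

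On $\mathcal G$, the rule applies to all of $Q_{t+1}$, so $\tilde\Lambda_t$ and $\Lambda_{t+1}$ coincide there by \eqref{hybrid}. Both are probability laws, hence $\tilde\Lambda_t^*=\Lambda_{t+1}^*$. Put $a_t=H(\Lambda_0^*,\Lambda_t^*)$. By \eqref{hell} and \eqref{W},
\[
a_{t+1}-a_t\le H(\Lambda_t^*,\Lambda_{t+1}^*)\le\sqrt{\E_{\Lambda_t}g}\le\sqrt{\tau s}+a_t/R.
\]
Since $a_0=0$, we obtain $a_R\le\big((1+1/R)^R-1\big)R\sqrt{\tau s}\le2R\sqrt{\tau s}$.

\textit{Step 3: conclusion.} Apply \eqref{hell} to the indicator of $\mathcal A\cap\mathcal G$ on the collapsed space, and use \eqref{W}:
\[
\sqrt{\Lambda_0(\mathcal A)}\le\sqrt{\Lambda_0(\mathcal A\cap\mathcal G)}+\sqrt{\Lambda_0(\mathcal G^c)}\le\sqrt{\Lambda_R(\mathcal A)}+a_R+R\sqrt{\tau s}.\qedhere
\]
\end{proof}

\subsection{Few rounds}

If $R>N$, the second term of \eqref{epsilon} exceeds $1$ and there is nothing to prove. Assume $R\le N$, and put
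\[
s=2N,\qquad\tau_t=(4R\sqrt s)^{2(t-1)}\,q/M.
\]
Inequality \eqref{read} holds on average over $\xi$, whereas Lemma~\ref{rounds} needs a bound for each fixed $\xi$. We obtain one by induction on rounds. We build sets $G_1\supseteq\dots\supseteq G_R$ such that, for $\xi\in G_t$, each audit reads each central slice within $t$ rounds with probability at most $\tau_t$.

The first round does not depend on $\xi$, so by \eqref{read} we may take $G_1$ to be the whole support of $\mu$. Given $G_t$, fix an audit and a central slice, and let $\mathcal A$ be the event that this slice is read within $t+1$ rounds. It is determined by the seed and the values read in the first $t$ rounds, and $\p[\mathcal A]\le\tau_1$. Let
\[
E=\{\xi\in G_t:\p[\mathcal A\mid\xi]>\tau_{t+1}\}.
\]
If $\mu(E)\ge e^{-s}$, Lemma~\ref{rounds} applied to the first $t$ rounds would give
\[
\sqrt{\tau_{t+1}}<\sqrt{\tau_1}+3R\sqrt{\tau_ts}\le4R\sqrt{\tau_ts}=\sqrt{\tau_{t+1}},
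\]
which is impossible. So $\mu(E)<e^{-s}$. Define $G_{t+1}$ by removing all these sets $E$ from $G_t$.

Finally, put $\zeta=3R\sqrt{\tau_Rs}$. For each pair, let $\mathcal A$ be the event that the report lies in $\mathcal R$, or its complement. The same application of Lemma~\ref{rounds} shows that
\[
\big\{\xi\in G_R:\sqrt{\p[\mathcal A\mid\xi]}>\sqrt{\p[\mathcal A]}+\zeta\big\}
\]
has measure below $e^{-s}$. Remove these sets as well.

There are at most $2N$ audits and $2^{N-2}$ slices, so at most $N^22^{N-1}+4N<e^{2N}$ sets have been removed. Some $\xi$ in the support of $\mu$ remains. For $x,y\in[0,1]$, the inequality $\sqrt x\le\sqrt y+\zeta$ implies $x\le y+2\zeta$. Applying this to each event and its complement, the game $u$ given by $\xi$ satisfies
\[
|P_u(\mathcal R)-\bar P_\lambda(\mathcal R)|\le2\zeta=6R\sqrt{2N}\,\big(4R\sqrt{2N}\big)^{R-1}\sqrt{q/M}\le\big(9R\sqrt N\big)^R\sqrt{q/M}
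\]
for every pair. This completes the proof of Proposition~\ref{transfer}. \qed

\end{document}
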